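# A RANDOMIZED REDUCTION OF CONVEX QUADRATICALLY CONSTRAINED PROGRAMS TO LINEAR PROGRAMS WITH ONE EXTRA VARIABLE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that a convex quadratic function can be minimized over a box, subject to any number of convex quadratic constraints, by solving polylogarithmically many linear programs that have only one more variable than the original problem. The Hessians are given in factored form, the algorithm is randomized, and an error $\varepsilon$ is allowed in the objective and in the constraints. Each column of a factor gives rise to logarithmically many linear inequalities, and no constraint qualification is needed. A dual algorithm gives a similar reduction, to piecewise linear problems, when the objective also contains a sum of Euclidean norms. Thus complexity bounds for dense linear programming carry over to these problems with a polylogarithmic loss.

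## §1. The Problem

This paper asks whether convex quadratic constraints make an optimization problem harder than linear constraints do. We consider the problem

$$\min_{d\in X}\ \Phi(d)\equiv q_0(d)+\sum_{j=1}^{p}\|w_j(d)\|_2, \tag{1.1}$$

subject to

$$q_i(d)\le 0,\qquad i=1,\dots,m, \tag{1.2}$$

where $X=[-1,1]^n$,

$$q_i(d)=\|A_i^Td\|_2^2+b_i^Td+c_i,\qquad w_j(d)=C_j^Td+e_j, \tag{1.3}$$

$A_i\in\Re^{n\times r_i}$, $C_j\in\Re^{n\times s_j}$ and $r_i,s_j\ge1$. A linear constraint is written with a zero column $A_i$, and any box can be scaled to $X$. The main case is $p=0$, the convex quadratically constrained quadratic program.

A point $d\in X$ is called an *$\varepsilon$-solution* of a feasible problem if it violates no constraint by more than $\varepsilon$ and its objective value exceeds the optimal value by at most $\varepsilon$. Let $W\ge1$ bound the absolute values of the entries of the data. For an accuracy $\varepsilon\in(0,1/2]$ and a failure probability $\delta\in(0,1/2]$ we write

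$$N=n+\sum_{i=0}^m r_i+\sum_{j=1}^p s_j,\qquad \ell=\ln\frac{NW}{\varepsilon\delta}. \tag{1.4}$$

The input has $O(Nn)$ entries. We count real arithmetic operations and square roots, and $\tilde O$ hides powers of $\ell$.

The trust region subproblem of Celis, Dennis and Tapia (1985) with a convex objective has this form, with $m=2$ and $p=0$. Yuan (1991) solves its strictly convex case by Newton's method on a dual problem in two variables. The advantage of a small dual is lost as $m$ grows. For general $m$, interior point methods need $O(\sqrt m)$ Newton steps per digit (Nesterov and Nemirovskii, 1994), or $O((mn)^{1/4})$ (Anstreicher, 2004). Cutting plane methods need $\tilde O(Nn^2)$ operations (Jiang et al., 2020), and the cone algorithm of Wei and Ye (2023) needs about $N^{2.37}$. Liu et al. (2025) obtain $\tilde O(Nn+n^6\sqrt N)$ for convex problems whose blocks have bounded size. Manoj and Patel (2026) minimize a maximum of norms at a cost that grows as a power of $1/\varepsilon$. For $N$ linear inequalities much more is known: $\tilde O(\sqrt n)$ linear systems suffice (Lee and Sidford, 2014), and so do $\tilde O(Nn+n^{2.5})$ operations (van den Brand et al., 2021).

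The classical reductions to linear programming do not transfer these bounds. That of Ben-Tal and Nemirovski (2001) adds $O(r_i\log(1/\varepsilon))$ variables for each constraint, so $m$ constraints of full rank lead to about $mn$ variables instead of $n$. Without new variables, a polytope that approximates a ball within a constant factor has exponentially many facets (see Ball, 1997). Kelley's method, which adds facets one at a time, can take exponentially many steps (see Nesterov, 2004).

Our main result, Theorem 5.1, is that the new variables can nevertheless be avoided. *If $p=0$ and the problem is feasible, an $\varepsilon$-solution is found with probability at least $1-\delta$ by solving $O(\ell^2)$ linear programs, each with $n+1$ variables and $O(N\ell)$ inequalities.* The extra variable only represents the objective. The linear programs may be solved inexactly and by any method. For $p>0$ there is a similar reduction to piecewise linear problems in $n+1$ variables. General second-order cone constraints are not covered.

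The reason for the result is that an inner approximation need not be good in all directions. It only has to contain one point, which lies a fraction $\alpha$ of the way from the current iterate to the solution. That point is unknown but fixed, so a random polytope can contain it with high probability. We use the randomized Hadamard transform of Ailon and Chazelle (2009), which overestimates the second-order terms by a logarithmic factor. A short step absorbs this factor, as in the iterative refinement of Adil et al. (2019). Successive inner approximation is due to Marks and Wright (1978), and a reduction in a similar spirit for separable convex objectives is given by Hochbaum and Shanthikumar (1990).

The polyhedral models are constructed in Section 2. Section 3 describes a primal and a dual algorithm, and Section 4 proves their convergence. The reduction and an operation count follow in Section 5, and the limits of the approach are discussed in Section 6.

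## §2. Polyhedral Models

Given $r\ge1$, let $\bar r<2r$ be the least power of two with $\bar r\ge r$. Take the first $r$ columns of the Sylvester–Hadamard matrix of order $\bar r$, whose entries are $\pm1$, and multiply them by independent uniform random signs. We call the result $U$ a *random frame of dimension $r$*, and denote its rows by $u_1^T,\dots,u_{\bar r}^T$. A product $Uv$ costs $O(r\log 2r)$ operations. The following properties are well known.

**Lemma 2.1.** *For every choice of the signs and all $v,v'\in\Re^r$,*

$$\frac1{\bar r}\sum_{l=1}^{\bar r}(u_l^Tv)(u_l^Tv')=v^Tv',\qquad \|Uv\|_\infty\ge\|v\|_2 . \tag{2.1}$$

*For fixed $v$ and $K\ge1$, with probability at least $1-4re^{-K/2}$,*

$$\|Uv\|_\infty^2\le K\|v\|_2^2. \tag{2.2}$$

*Proof.* The identity in (2.1) is $U^TU=\bar rI$, and the inequality follows by taking $v'=v$. Each $u_l^Tv$ is a sum of the components of $v$ with independent random signs. By Hoeffding's inequality its square exceeds $K\|v\|_2^2$ with probability at most $2e^{-K/2}$. Summing over the rows gives the result. ∎

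We first bound a convex quadratic function from above. Let $\eta\in(0,1)$ and $V=2N^2W$. Put $t_0=0$ and $t_k=2^{k-1}\eta$ for $k\ge1$, let $J$ be the least index with $t_J\ge V$, and define

$$\varphi(t)=\max_{0\le k<J}\{(t_k+t_{k+1})t-t_kt_{k+1}\}. \tag{2.3}$$

The $k$-th piece equals $t^2+(t-t_k)(t_{k+1}-t)$, which is at least $t^2$ on $[t_k,t_{k+1}]$. For $k=0$ the piece is $\eta t\le t^2+\eta$, and for $k\ge1$ it is $\frac98t^2-\frac18(3t-4t_k)^2$. Hence

$$t^2\le\varphi(t)\le\tfrac98t^2+\eta,\qquad 0\le t\le V. \tag{2.4}$$

Let $q$ be one of the functions $q_i$, with factor $A\in\Re^{n\times r}$, and let $U$ be a random frame of dimension $r$. The *upper model* of $q$ at $d\in X$ is

$$\hat q(x)=q(d)+\nabla q(d)^T(x-d)+\varphi\big(\|UA^T(x-d)\|_\infty\big). \tag{2.5}$$

Since the slopes in (2.3) are positive, $\hat q$ is the maximum of $2\bar rJ$ affine functions of $x$.

**Lemma 2.2.** *Let $K\ge1$ and $\alpha=8/(9K)$. Then*

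1) *for every choice of the signs, $\hat q(x)\ge q(x)$ for all $x\in X$;*

2) *for each fixed $d^*\in X$, with probability at least $1-4re^{-K/2}$,*

$$\hat q\big(d+\alpha(d^*-d)\big)\le(1-\alpha)q(d)+\alpha q(d^*)+\eta. \tag{2.6}$$

*Proof.* For $x\in X$ we have $\|UA^T(x-d)\|_\infty\le 2nrW\le V$, so (2.4) applies. Part 1) follows from (2.1), (2.4) and the identity

$$q(x)=q(d)+\nabla q(d)^T(x-d)+\|A^T(x-d)\|_2^2. \tag{2.7}$$

Now let $v=A^T(d^*-d)$. By (2.7) with $x=d^*$, the left-hand side of (2.6) equals

$$(1-\alpha)q(d)+\alpha q(d^*)-\alpha\|v\|_2^2+\varphi(\alpha\|Uv\|_\infty).$$

When (2.2) holds, the last term is at most $\frac98\alpha^2K\|v\|_2^2+\eta=\alpha\|v\|_2^2+\eta$. This proves 2). ∎

A norm grows only linearly from the origin, so a short step does not absorb an overestimate of it. We therefore bound norms from below, starting from a dual vector.

Let $y\in\Re^s$ satisfy $\|y\|_2\le1$, and put

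$$S=I-\frac{yy^T}{1+\sqrt{1-\|y\|_2^2}},\qquad\text{so that}\qquad S^2+yy^T=I. \tag{2.8}$$

Let $L\ge2$ be an integer, $\theta_k=2^{-k}\pi$ and $[t]_+=\max\{t,0\}$. Define

$$\chi(\sigma,\tau)=\frac1{2L}\sum_{k=1}^{L}\sum_{\pm}\big[(\cos\theta_k-1)\sigma\pm\tau\sin\theta_k\big]_+ . \tag{2.9}$$

With a random frame of dimension $s$, the *lower model* of the norm at $y$ is

$$h(w)=y^Tw+\frac1{\bar s}\sum_{l=1}^{\bar s}\chi\big(y^Tw,\;u_l^TSw\big). \tag{2.10}$$

It has the form $h(w)=y^Tw+\sum_\nu[z_\nu^Tw]_+$ with $2\bar sL$ vectors $z_\nu$.

**Lemma 2.3.** *Let $s\le N$, $K\ge1$, $\beta_0=1/(8NL)$ and $\beta=1/(4KL)$. Then*

1) *for every choice of the signs and all $w\in\Re^s$,*

$$(1-\beta_0)y^Tw+\beta_0\|w\|_2-4^{-L}\|w\|_2\le h(w)\le\|w\|_2; \tag{2.11}$$

2) *for each fixed $y^*$ with $\|y^*\|_2\le1$, with probability at least $1-4se^{-K/2}$,*

$$h(w)\ge\big((1-\beta)y+\beta y^*\big)^Tw-4^{-L}\|w\|_2\quad\text{for all } w\in\Re^s. \tag{2.12}$$

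*Proof.* We compare $\chi$ with the nonnegative function

$$\psi(\sigma,\tau)=\sqrt{\sigma^2+\tau^2}-\sigma=\max_{a^2+b^2\le1}\{(a-1)\sigma+b\tau\}. \tag{2.13}$$

Every bracket in (2.9) is at most $\psi$, so $\chi\le\psi$. Write $(\sigma,|\tau|)=\rho(\cos\theta,\sin\theta)$ with $\rho\ge0$ and $0\le\theta\le\pi$. Then $\psi=\rho(1-\cos\theta)$. If $\theta\ge\theta_L$, some $\theta_k$ lies in $[\theta/2,\theta]$, and one bracket equals

$$\rho\big(\cos(\theta-\theta_k)-\cos\theta\big)\ge\rho\big(\cos^2(\theta/2)-\cos\theta\big)=\psi/2 .$$

If $\theta<\theta_L$, then $\psi\le\rho\theta_L^2/2\le5\cdot4^{-L}\rho$. Since $L\ge2$, in both cases

$$\frac{\psi}{4L}-4^{-L}\rho\le\chi\le\psi. \tag{2.14}$$

Now put $\sigma=y^Tw$, $\tau_l=u_l^TSw$ and $\rho_l=(\sigma^2+\tau_l^2)^{1/2}$. Let $\bar\psi$ be the mean of $\psi(\sigma,\tau_l)=\rho_l-\sigma$ over $l$. By (2.1) and (2.8) the mean of $\rho_l^2$ is $\|w\|_2^2$. Hence the mean of $\rho_l$ is at most $\|w\|_2$, and (2.14) gives

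$$y^Tw+\frac{\bar\psi}{4L}-4^{-L}\|w\|_2\le h(w)\le y^Tw+\bar\psi\le\|w\|_2. \tag{2.15}$$

Some $\rho_l$ is at least $\|w\|_2$, so $\bar\psi\ge(\|w\|_2-y^Tw)/(2N)$. This proves 1).

For 2), put $a=y^Ty^*$ and $b_l=u_l^TSy^*$, and suppose that (2.2) holds for $v=Sy^*$. This event does not involve $w$. By the convexity of the square and (2.8),

$$\Big(1+\frac{a-1}K\Big)^2+\Big(\frac{b_l}K\Big)^2\le1-\frac1K+\frac{a^2+\|Sy^*\|_2^2}{K}\le1 .$$

Thus (2.13) gives $K\psi(\sigma,\tau_l)\ge(a-1)\sigma+b_l\tau_l$ for every $l$ and every $w$. Taking means, and using (2.1) and (2.8), we obtain

$$K\bar\psi\ge(y^Ty^*)(y^Tw)-y^Tw+(Sy^*)^TSw=(y^*-y)^Tw .$$

Now (2.12) follows from (2.15). ∎

## §3. A Primal and a Dual Algorithm

The primal algorithm removes the quadratic functions. At the $k$-th iteration it has a point $d_k\in X$ and a bound $\gamma_k$ on the constraint violation. It forms the upper models at $d_k$ and considers the subproblem

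$$\min_{x\in X}\ \hat\Phi(x)\equiv\hat q_0(x)+\sum_{j=1}^p\|w_j(x)\|_2, \tag{3.1}$$

subject to

$$\hat q_i(x)\le(1-\alpha)\gamma_k+\eta,\qquad i=1,\dots,m. \tag{3.2}$$

The constraints (3.2) are a system of linear inequalities in $x$. The subproblem solver is required to succeed only when this system has a solution in $X$.

**Algorithm 3.1.**

Step 0. Set $K=4\ln(48N\ell/\delta)$, $\alpha=8/(9K)$, $\eta=\alpha\varepsilon/4$ and $T=\lceil3\ell/\alpha\rceil$; set $d_0=0$, $\gamma_0=6N^3W^2$ and $k=0$.

Step 1. Draw new random frames and form the upper models $\hat q_0,\dots,\hat q_m$ at $d_k$.

Step 2. Calculate an $\eta$-solution $d_{k+1}$ of (3.1)–(3.2). If no point of $X$ that satisfies (3.2) within $\eta$ is found, report infeasibility and stop.

Step 3. Set $\gamma_{k+1}=(1-\alpha)\gamma_k+2\eta$ and $k=k+1$. If $k<T$ go to Step 1; otherwise return $d_T$.

The dual algorithm removes the norms. By a *piecewise linear problem with $M$ terms* we mean

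$$\min_{x\in X}\ f(x)\equiv f_0(x)+\sum_{\nu=1}^M[f_\nu(x)]_+, \tag{3.3}$$

where $f_0,\dots,f_M$ are affine. Its dual is

$$\max_{\lambda\in[0,1]^M}D(\lambda)\equiv\min_{x\in X}\Big\{f_0(x)+\sum_{\nu=1}^M\lambda_\nu f_\nu(x)\Big\}. \tag{3.4}$$

The two optimal values are equal by the minimax theorem. As shown in Section 5, (3.3) is an $\ell_1$ regression problem in the same variables, and (3.4) is a linear program with bounded variables and $n$ equations. To *solve with gap $\zeta$* is to find $x\in X$ and $\lambda\in[0,1]^M$ with $f(x)-D(\lambda)\le\zeta$.

Suppose that $f$ has the form (3.3) and that we wish to minimize

$$F(x)=f(x)+\sum_{j=1}^p\|w_j(x)\|_2 \tag{3.5}$$

over $X$. Given dual vectors $y_j$ with $\|y_j\|_2\le1$, we form the lower models $h_j(w)=y_j^Tw+\sum_\nu[z_{j\nu}^Tw]_+$. The function

$$\check F(x)=f(x)+\sum_{j=1}^ph_j(w_j(x)) \tag{3.6}$$

again has the form (3.3), with at most $M+4NL$ terms. Its multipliers give the next dual vectors.

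**Algorithm 3.2.**

Step 0. Choose integers $K\ge1$ and $L\ge2$; set $\zeta=4^{-L}N^2W$, $y_j^{0}=0$ for all $j$, and $k=0$.

Step 1. Draw new random frames and form the lower models $h_j$ at $y_j^k$.

Step 2. Minimize (3.6) over $X$ with gap $\zeta$. Let $x^k$ be the point found, and let $\lambda_{j\nu}$ be the multiplier of the term $[z_{j\nu}^Tw_j(x)]_+$.

Step 3. Set $y_j^{k+1}=y_j^k+\sum_\nu\lambda_{j\nu}z_{j\nu}$ for all $j$. If $k=8KL^2$ return $x^k$; otherwise set $k=k+1$ and go to Step 1.

By (2.11) we have $(y_j^{k+1})^Tw\le h_j(w)\le\|w\|_2$ for all $w$. Hence $\|y_j^{k+1}\|_2\le1$, and the algorithm is well defined.

## §4. Convergence Properties

Since $n+1\le N$, every $x\in X$ satisfies

$$|q_i(x)|\le2N^3W^2,\qquad\sum_{j=1}^p\|w_j(x)\|_2\le N^2W,\qquad|\Phi(x)|\le3N^3W^2. \tag{4.1}$$

**Theorem 4.1.** *Assume that (1.1)–(1.2) is feasible, with optimal value $\Phi^*$, and that Step 2 of Algorithm 3.1 finds an $\eta$-solution of every feasible subproblem. With probability at least $1-\delta/2$, all the subproblems are feasible and*

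$$\max\{\Phi(d_k)-\Phi^*,\,q_1(d_k),\dots,q_m(d_k)\}\le\gamma_k\le(1-\alpha)^k\gamma_0+\frac\varepsilon2 \tag{4.2}$$

*for $k=0,\dots,T$. In this event $d_T$ is an $\varepsilon$-solution.*

*Proof.* The second inequality in (4.2) follows from Step 3 and $2\eta/\alpha=\varepsilon/2$. The first holds for $k=0$ by (4.1). Suppose that it holds for some $k<T$.

Let $d^*$ be a solution of (1.1)–(1.2), chosen before the algorithm starts, and put $\bar x=d_k+\alpha(d^*-d_k)\in X$. The frames drawn in Step 1 are independent of everything computed earlier. Hence, conditionally on the earlier iterations, (2.6) holds for all of $q_0,\dots,q_m$ with probability at least $1-4Ne^{-K/2}$.

In that event $\bar x$ satisfies (3.2), because $q_i(d_k)\le\gamma_k$ and $q_i(d^*)\le0$ for $i\ge1$. By (2.6) and the convexity of the norms,

$$\hat\Phi(\bar x)\le(1-\alpha)\Phi(d_k)+\alpha\Phi^*+\eta\le\Phi^*+(1-\alpha)\gamma_k+\eta. \tag{4.3}$$

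Since $d_{k+1}$ is an $\eta$-solution of the subproblem, part 1) of Lemma 2.2 gives

$$\Phi(d_{k+1})\le\hat\Phi(d_{k+1})\le\hat\Phi(\bar x)+\eta\le\Phi^*+\gamma_{k+1} \tag{4.4}$$

and

$$q_i(d_{k+1})\le\hat q_i(d_{k+1})\le\gamma_{k+1},\qquad i=1,\dots,m. \tag{4.5}$$

This completes the induction step.

We have $T\le4K\ell$ and $Ke^{-K/4}\le3/2$. Therefore the probability that some step fails is at most

$$16N\ell Ke^{-K/2}\le24N\ell e^{-K/4}=\delta/2 .$$

Finally, $(1-\alpha)^T\gamma_0\le e^{-3\ell}\gamma_0\le6\varepsilon^3\delta^3\le\varepsilon/2$, so $\gamma_T\le\varepsilon$. ∎

Inequality (4.5) holds for every choice of the signs whenever Step 2 produces a point. Thus a returned point always satisfies the constraints within $\varepsilon$, and if $X$ contains no such point the algorithm always reports infeasibility.

The corresponding result for the dual algorithm is as follows.

**Theorem 4.2.** *Let $F^*$ be the minimum of (3.5) on $X$. With probability at least $1-32NKL^2e^{-K/2}$, the point $x$ returned by Algorithm 3.2 satisfies*

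$$F(x)-F^*\le80NKL^2\zeta. \tag{4.6}$$

*Proof.* For $y=(y_1,\dots,y_p)$ with all $\|y_j\|_2\le1$, define the dual function

$$\Psi(y)=\min_{x\in X}\Big\{f(x)+\sum_{j=1}^py_j^Tw_j(x)\Big\}. \tag{4.7}$$

Then $\Psi(y)\le F^*$, and by the minimax theorem we can fix $y^*$ with $\Psi(y^*)=F^*$. Put $G_k=F^*-\Psi(y^k)\ge0$. By (4.1), $G_0\le N^2W$.

In (3.6), replace each bracket $[t]_+$ by $\lambda t$, where $\lambda$ is its multiplier from Step 2. The resulting affine function is at most $f(x)+\sum_j(y_j^{k+1})^Tw_j(x)$, and its minimum on $X$ is at least $\check F(x^k)-\zeta$. Therefore

$$F^*\ge\Psi(y^{k+1})\ge\check F(x^k)-\zeta. \tag{4.8}$$

Conditionally on the earlier iterations, (2.12) holds for all the pairs $(y_j^k,y_j^*)$ with probability at least $1-4Ne^{-K/2}$. As (2.12) is uniform in $w$, we may apply it at $w_j(x^k)$. The error terms add up to at most $\zeta$ by (4.1), so

$$\check F(x^k)\ge(1-\beta)\Psi(y^k)+\beta\Psi(y^*)-\zeta .$$

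With (4.8) this gives $G_{k+1}\le(1-\beta)G_k+2\zeta$. Hence, with the stated probability, at $k=8KL^2$ we have

$$G_k\le e^{-2L}N^2W+2\zeta/\beta\le(1+8KL)\zeta. \tag{4.9}$$

It remains to bound the primal error. In the same way, (2.11) gives

$$\check F(x^k)\ge(1-\beta_0)\Psi(y^k)+\beta_0F(x^k)-\zeta .$$

Together with (4.8) this yields $\beta_0(F(x^k)-F^*)\le G_k+2\zeta$. By (4.9),

$$F(x^k)-F^*\le8NL(3+8KL)\zeta\le80NKL^2\zeta .\qquad ∎$$

## §5. Complexity Results

We can now prove the reduction.

**Theorem 5.1.** *Assume that problem (1.1)–(1.2) is feasible and is given in the form (1.3). An $\varepsilon$-solution can be found with probability at least $1-\delta$*

1) *when $p=0$, by solving $O(\ell\log(N\ell/\delta))=O(\ell^2)$ linear programs, each with $n+1$ bounded variables and $O(N\ell)$ inequalities;*

2) *for any $p$, by solving $O(\ell^5)$ piecewise linear problems of the form (3.3)–(3.4), each with $n+1$ variables and $O(N\ell)$ terms.*

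*Each of these problems has data bounded by $e^{O(\ell)}$, has to be solved only to an accuracy (or gap) $e^{-O(\ell)}$, and requires $O(Nn\ell)$ further operations.*

*Proof.* In Algorithm 3.1 we have $T=O(K\ell)$, $K=O(\ell)$, $1/\eta=e^{O(\ell)}$ and $J=O(\ell)$. The upper models have at most $4NJ$ affine pieces in all, with coefficients bounded by $e^{O(\ell)}$. The products $UA_i^T$ cost $O(Nn\log N)$ operations, and writing out the pieces costs $O(NnJ)$.

Let $Z=e^{O(\ell)}$, $Z\ge1$, bound the absolute values of the pieces of $\hat q_0$ on $X$. Introduce a variable $x_{n+1}\in[-1,1]$. Subproblem (3.1)–(3.2) is equivalent to

$$\min\ Zx_{n+1}+\sum_{j=1}^p\|w_j(x)\|_2\quad\text{subject to }\ \hat q_0(x)\le Zx_{n+1}\ \text{ and (3.2)}, \tag{5.1}$$

over $[-1,1]^{n+1}$. We write its constraints as $O(N\ell)$ affine inequalities $a_\nu\le0$, one for each piece. An $\eta/2$-solution of (5.1) gives an $\eta$-solution of (3.1)–(3.2). When $p=0$, (5.1) is a linear program, and 1) follows from Theorem 4.1.

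For 2), the objective of (5.1) varies by at most $R=2Z+N^2W$ on the cube. We add to it the penalty

$$\frac{2(R+1)}{\eta}\sum_\nu[a_\nu]_+ .$$

Suppose that (5.1) is feasible, and take a point that minimizes the penalized function on the cube within $\eta/2$. Its penalized value exceeds the optimal value of (5.1) by at most $\eta/2$. Hence its penalty is at most $R+1$, and every $a_\nu$ is at most $\eta/2$. Thus it is an $\eta/2$-solution of (5.1).

The penalized function has the form (3.5) on $[-1,1]^{n+1}$. The $w_j$ do not depend on $x_{n+1}$, so Theorem 4.2 applies unchanged. We run Algorithm 3.2 with its parameters set to $K=L=\lceil c\ell\rceil$. The numbers $N$, $W$, $1/\eta$ and $T/\delta$ are all $e^{O(\ell)}$. Therefore, for a sufficiently large absolute constant $c$, the error (4.6) is at most $\eta/2$ and the failure probability is at most $\delta/(2T)$.

The $T$ runs solve $O(TL^3)=O(\ell^5)$ piecewise linear problems. By Theorem 4.1 the total failure probability is at most $\delta$. Each matrix $S$ is a rank-one modification of the identity, and the sines and cosines in (2.9) are given by half-angle formulas. Hence forming (3.6) and updating the dual vectors cost $O(Nn\ell)$ operations. ∎

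A linear program over a box is itself a problem (1.1)–(1.2) with $p=0$. Hence, for randomized algorithms and dense data, the two classes admit the same polynomial bounds in $N$ and $n$, up to powers of $\ell$ and the cost $Nn$ of reading the input.

As an example we use Theorems 1.1 and 1.2 of van den Brand et al. (2021). For $G\in\Re^{M\times n}$ and $\zeta'>0$, they give randomized algorithms that with high probability

(a) find $x\in\Re^n$ that minimizes $\|Gx+c\|_1$ within $\zeta'$;

(b) for a feasible program $\min\{c^T\lambda: G^T\lambda=b,\ \lambda^-\le\lambda\le\lambda^+\}$, find $\lambda$ that satisfies the bounds, has $\|G^T\lambda-b\|_\infty\le\zeta'$, and exceeds the optimal value by at most $\zeta'$.

The cost is $Mn+n^{2.5}$ times a factor that is polylogarithmic in the dimensions, in $1/\zeta'$, in the size of the data, and in the ratio of the longest to the shortest interval $[\lambda_\nu^-,\lambda_\nu^+]$.

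**Corollary 5.2.** *Under the assumptions of Theorem 5.1, an $\varepsilon$-solution can be found with probability at least $1-\delta$ in $\tilde O(Nn+n^{2.5})$ operations, whatever the sizes $r_i$ and $s_j$.*

*Proof.* We show how to solve (3.3)–(3.4) with gap $\zeta$, writing $n$ for its number of variables. Put $\zeta'=\zeta/(n+2)$, $g_\nu=\nabla f_\nu$, $g=g_0+\frac12\sum_{\nu\ge1}g_\nu$ and $\Lambda=1+\sum_{\nu\ge0}\|g_\nu\|_1$. On $X$, the function $f$ differs by a constant from

$$|g^Tx+\Lambda|+\frac12\sum_{\nu=1}^M|f_\nu(x)|+\Lambda\sum_{i=1}^n\big(|x_i-1|+|x_i+1|\big). \tag{5.2}$$

The first two terms together are $\Lambda$-Lipschitz in the 1-norm. The last is $2n\Lambda$ plus $2\Lambda$ times the 1-norm distance from $x$ to $X$. Hence projection onto $X$ does not increase (5.2), and (a) gives a point of $X$ that minimizes $f$ within $\zeta'$.

Problem (3.4) is the linear program of maximizing

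$$f_0(0)+\sum_{\nu=1}^M\lambda_\nu f_\nu(0)-\sum_{i=1}^n(v_i+v_i')$$

subject to $g_0+\sum_\nu\lambda_\nu g_\nu=v-v'$, $\lambda\in[0,1]^M$ and $v,v'\in[0,\Lambda]^n$. Thus (b) gives $\lambda$ with $D(\lambda)\ge\max D-(n+1)\zeta'$, and the gap is at most $\zeta$.

The gap can be checked directly, so $O(\ell)$ repetitions reduce the total probability of a solver failure below $\delta/2$. The result follows from part 2) of Theorem 5.1, with $\delta/2$ in place of $\delta$. ∎

## §6. Discussion

Any linear programming method can be used in Algorithm 3.1, so features such as the $\tilde O(\sqrt n)$ iteration count of Lee and Sidford (2014) become available without a new barrier for quadratic constraints. The model of a constraint depends only on that constraint, the current point and the random signs. The proofs do not use independence between constraints, so one vector of signs can serve all of them in a given iteration.

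Lemma 2.2 cannot hold for all directions at once. Take $q(x)=\|x\|_2^2$, $d=0$ and $\eta\le\alpha$. Suppose that a convex piecewise linear function $\hat q\ge q$ on $X$ satisfied (2.6) for every $d^*$ in the unit ball. The polytope $\{x\in X:\hat q(x)\le2\alpha\}$ would lie between the balls of radii $\alpha$ and $\sqrt{2\alpha}$, so its number of facets would be exponential in $\alpha n$ (Ball, 1997, Lecture 2).

The lemma also has no analogue for cones, even in three dimensions. Consider the set $\{(x,t):\|x\|_2\le t\le1\}$ with $x\in\Re^2$, and the current point $(0,\sigma)$, where $0<\sigma\le\alpha$. A step of fraction $\alpha$ towards $(e,1)$, where $\|e\|_2=1$, reaches $(\alpha e,\ \alpha+(1-\alpha)\sigma)$. At this height, the section of an inscribed polytope with $M$ facets has at most $M$ vertices, all of norm at most $\alpha+\sigma$. It contains $\alpha e$ only if some vertex $v$ has $e^Tv\ge\alpha$, which happens for a fraction $O(M\sqrt{\sigma/\alpha})$ of the directions $e$. To contain each such point with probability $1/2$, a random polytope therefore needs at least a constant times $\sqrt{\alpha/\sigma}$ facets. This rules out the present construction for general second-order cone constraints. We do not know whether another reduction exists for them.

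The Hessians have been assumed to be given in factored form. Otherwise one factorization of each must be added to the cost. The random frames do not preserve sparsity, and the bounds are asymptotic: we have made no numerical tests. For two constraints the dual Newton method of Yuan (1991) remains the natural choice, and the reduction is intended for problems in which $N$ is much larger than $n$.

## References

[1] D. Adil, R. Kyng, R. Peng and S. Sachdeva, Iterative refinement for $\ell_p$-norm regression, in: *Proc. 30th ACM–SIAM Symposium on Discrete Algorithms* (2019), 1405–1424.

[2] N. Ailon and B. Chazelle, The fast Johnson–Lindenstrauss transform and approximate nearest neighbors, *SIAM J. Comput.*, **39** (2009), 302–322.

[3] K.M. Anstreicher, The volumetric barrier for convex quadratic constraints, *Mathematical Programming*, **100** (2004), 613–662.

[4] K. Ball, An elementary introduction to modern convex geometry, in: S. Levy, ed., *Flavors of Geometry* (Cambridge University Press, 1997), 1–58.

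[5] A. Ben-Tal and A. Nemirovski, On polyhedral approximations of the second-order cone, *Math. Oper. Res.*, **26** (2001), 193–205.

[6] J. van den Brand, Y.T. Lee, Y.P. Liu, T. Saranurak, A. Sidford, Z. Song and D. Wang, Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances, in: *Proc. 53rd ACM Symposium on Theory of Computing* (2021); arXiv:2101.05719.

[7] M.R. Celis, J.E. Dennis and R.A. Tapia, A trust region strategy for nonlinear equality constrained optimization, in: P.T. Boggs, R.H. Byrd and R.B. Schnabel, eds., *Numerical Optimization* (SIAM, Philadelphia, 1985), 71–82.

[8] D.S. Hochbaum and J.G. Shanthikumar, Convex separable optimization is not much harder than linear optimization, *J. ACM*, **37** (1990), 843–862.

[9] H. Jiang, Y.T. Lee, Z. Song and S.C. Wong, An improved cutting plane method for convex optimization, convex-concave games and its applications, in: *Proc. 52nd ACM Symposium on Theory of Computing* (2020); arXiv:2004.04250.

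[10] Y.T. Lee and A. Sidford, Path finding methods for linear programming, in: *Proc. 55th IEEE Symposium on Foundations of Computer Science* (2014), 424–433.

[11] Y.P. Liu, R. Peng, C. Tang, A. Weng and J. Yang, Adaptive matrix sparsification and applications to empirical risk minimization, arXiv:2512.02003, 2025.

[12] N.S. Manoj and K.K. Patel, Distributionally robust linear regression with block Lewis weights, in: *International Conference on Learning Representations* (2026).

[13] B.R. Marks and G.P. Wright, A general inner approximation algorithm for nonconvex mathematical programs, *Operations Research*, **26** (1978), 681–683.

[14] Yu. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, Boston, 2004.

[15] Yu. Nesterov and A. Nemirovskii, Interior-Point Polynomial Algorithms in Convex Programming, SIAM, Philadelphia, 1994.

[16] M. Wei and G. Ye, Solving second-order cone programs deterministically in matrix multiplication time, manuscript, MIT PRIMES, 2023.

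[17] Y. Yuan, A dual algorithm for minimizing a quadratic function with two quadratic constraints, *J. Comput. Math.*, **9** (1991), 348–359.
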